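# LEARNING DISJUNCTIONS OF CONJUNCTIONS AT THE OPTIMAL ERROR RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how quickly a disjunction of conjunctions, each having at most $k$ literals over $n$ predicates, can be learned when the examples are corrupted at the highest rate any learner can tolerate. For every fixed $k$ we give an algorithm that works for all distributions and runs in time $2^{\tilde O(n^{k/(k+2)})}$. For $k\ge2$ the best published bound is $2^{\tilde O(n^{k/(k+1)})}$. The exponent thus falls from $n^{2/3}$ to $n^{1/2}$ when $k=2$, and from $n^{4/5}$ to $n^{2/3}$ when $k=4$. The same bound holds for agnostic learning, and for learning polynomial-size formulas of depth three and bottom fan-in $k$. The main step is a way of sampling conjunctions at rates inversely proportional to their probabilities, however the predicates are correlated.

## 1. Introduction

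A learning procedure is of limited use if a few bad examples can defeat it. Valiant [18] showed that $k$-DNF expressions can be learned in polynomial time, and that his algorithm can be made to withstand malicious errors. To reach error $h^{-1}$, his Theorem 4.1 allows a fraction $(4h|M_1|)^{-1}$ of the examples to be corrupted. Here $M_1$ is the set of candidate conjunctions, which has $\Theta(n^k)$ members.

Much is known about this factor $|M_1|$. Kearns and Li [12] proved that it is unavoidable if only negative examples are used. They also showed that no learner, whatever its running time, can reach error below $\varepsilon$ at error rate $\varepsilon/(1+\varepsilon)$. With examples of both kinds, the factor can be reduced in polynomial time to about $|M_1|^{1/3}$ [1, 7].

Our subject is the time needed to remove the factor altogether. Two approaches are available.

The first is polynomial regression [10]. Sherstov [17] proved that every $k$-DNF expression has an approximating polynomial of degree $O(n^{k/(k+1)})$, so regression takes time $2^{\tilde O(n^{k/(k+1)})}$.

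The second is due to Diakonikolas, Kane and Ren [8] (see also [6]). By adapting to the distribution, they learn plain disjunctions in time $2^{\tilde O(n^{1/3})}$. For $k$-DNF their algorithm must treat each conjunction as a separate predicate. This costs $2^{\tilde O(n^{k/3})}$, which is no better than regression once $k\ge2$.

We obtain the exponent $k/(k+2)$. It equals that of [8] for $k=1$ and improves on both approaches for every $k\ge 2$. Like these algorithms, and unlike Valiant's, ours takes more than polynomial time, uses examples of both kinds, and outputs a hypothesis that need not be a DNF expression.

The idea is as follows. Conjunctions of the target that are often satisfied can be guessed and set aside, as in [8] and the disjointness protocol of [2]. Only rare conjunctions then remain. For $k=1$ a typical example satisfies few rare literals, and it suffices to search among them. For $k\ge2$ a conjunction can be rare for two reasons: its literals may be individually unlikely, or they may be likely but seldom occur together. We show that a short interrogation of the example separates these causes. It breaks every remaining conjunction that the example satisfies into pieces that lie near the front of a list computed from the example.

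Section 2 gives the framework and the main theorem. The interrogation is described in Section 3 and analyzed in Section 4. These two sections contain the new work. Revealing a small random part of an object to predict the rest is an idea used for local decoding [11], hypergraph containers [3, 15] and lower tails [14]. Our use of Parseval's identity is in the spirit of [9]. Section 5 searches the lists by an unbalanced version of Sherstov's recursion [17]. Section 6 completes the algorithm with the regression method of [10], and Section 7 treats formulas of depth three.

## 2. DNF Expressions and Erroneous Examples

We identify a vector $x\in\{0,1\}^n$ with the set of literals it satisfies, out of $2n$ possible literals. Let $\mathcal V$ be the family of nonempty sets of at most $k$ literals, so that $|\mathcal V|\le(2n)^k$. Its members are *monomials*, and $x$ satisfies $V$ if $V\subseteq x$. A *$k$-DNF expression* $F$ is a disjunction of monomials.

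Throughout, $k$ is fixed, implied constants may depend on $k$, and $n\ge2$. Logarithms are to base two unless written $\ln$.

**Definition.** An oracle for $F$ and a distribution $D$ has *malicious error rate* $\eta$ if each call, independently with probability $1-\eta$, returns $(x,F(x))$ for a fresh $x$ drawn from $D$. Otherwise it returns a labelled vector chosen by an adversary.

**Theorem 2.1.** *There is a randomized algorithm that, given $0<\gamma,\delta<1/2$, runs in time*
$$\exp\!\Big(O\big(n^{k/(k+2)}\log^{2k+3}(n/\gamma)\big)\Big)\cdot\big(\log(1/\delta)\big)^{O(1)}$$
*and outputs a Boolean function $g$ such that the following holds with probability at least $1-\delta$.*

*(a) If the examples come from an oracle for a $k$-DNF expression $F$ and any distribution $D$, with malicious error rate $\eta<1/2$, then*
$$\Pr_D[g(x)\ne F(x)]\le\frac{\eta}{1-\eta}+\gamma .$$

*(b) If the examples come from any distribution on $\{0,1\}^n\times\{0,1\}$, then the error of $g$ exceeds that of the best $k$-DNF expression by at most $\gamma$.*

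The term $\eta/(1-\eta)$ is the limit of Kearns and Li for deterministic hypotheses. In the two-oracle setting of [18], the theorem deletes $|M_1|$ from the error rate.

**Corollary 2.2.** *Let $h\ge1$, and let the oracles for positive and negative examples of a $k$-DNF expression each have error rate $(4h)^{-1}$. In time $\exp(O(n^{k/(k+2)}\log^{2k+3}(nh)))$ one can find, with probability at least $1-h^{-1}$, a hypothesis whose error on each of the two distributions is below $h^{-1}$.*

**Proof.** Choose between the oracles by a fair coin, and apply (a) with $\gamma=\delta=(8h)^{-1}$. The two errors sum to at most $2/(3h)+1/(4h)<1/h$. □

## 3. Sampling Conjunctions

In Sections 3 to 5 we fix $F$, an accuracy $0<\gamma<1/2$, and a distribution $\mu$ on $\{0,1\}^n$. Later $\mu$ will be the empirical distribution of the examples. Put $\Lambda=\log(n/\gamma)$.

Let $B$ be the largest power of two not exceeding $n^{2/(k+2)}$, and let $c$ be the least power of two with $c\ge n/B$. Then
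$$c\le4n^{k/(k+2)},\qquad B^k\le c^2. \tag{1}$$
We also use
$$\xi=\frac1{100k},\qquad \tau=\frac{\xi}{3\cdot2^k},\qquad K=4^{2k+2},\qquad Q=(8K^2)^kc,\qquad L=\left\lceil\frac{2kn(1+\log c)}{\xi\tau^2B}\right\rceil .$$
Thus $Q=O(c)$ is a power of two and $L=O(c\Lambda)$. Two integers $s=O(\log n)$ and $R=O(\Lambda)$ will be chosen below.

**Definition.** A *rate function* is a map $\rho:\mathcal V\to[0,1]$. Its *load* on $x$ is $\sum_{V\subseteq x}\rho(V)$. For a family $I\subseteq\mathcal V$ write $\rho(I)=\prod_{V\in I}\rho(V)$, the empty product being 1. A family $W$ is *drawn from* $\rho$ if it includes each $V$ independently with probability $\rho(V)$.

Write $W[x]=\{V\in W:V\subseteq x\}$. The *report* of $x$ on $W$ is $W[x]$ if this has at most $sL/\xi$ members, and is the word "overflow" otherwise.

**Example 3.1.** Suppose the literals of interest are independent, each with probability $q\ge1/B$. Give each the rate $1/(Bq)$. The expected load is $O(n/B)=O(c)$. A monomial of $k$ literals has probability $q^k$, and all its literals are sampled with probability $1/(B^kq^k)$.

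We want this inverse proportion for every $\mu$. When literals seldom occur together, this will require sampling groups of them as units.

### The interrogation

We ask a sequence of questions about a vector $x$. Each question depends on $\mu$, $F$, random coins, and the earlier answers. The *history* consists of the coins used and the answers given so far. The current *cell* is the set of vectors that would have given these answers with these coins. If $x$ is drawn from $\mu$, then its law given the history is $\mu$ conditioned on the cell.

There are $R$ phases. Each consists of the following $2k+2$ *moves*.

```
begin
  form the list E;
  ask whether x satisfies a member of E;                 [one move]
  ρ_0 ← 0;
  for i ← 1 to k do                                      [step i]
  begin
    C ← the current cell;
    draw W_1, ..., W_s independently from ρ_(i-1);
    ask for the report on W_1;                           [one move]
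    ask for the reports on W_2, ..., W_s, compute ρ_i,
      and ask whether the load of ρ_i exceeds L          [one move]
  end;
  ask for the report on {V : ρ_k(V) = 1}                 [one move]
end
```

*Forming $E$.* Begin with the empty list. Consider the vectors of the current cell that satisfy no listed monomial. If they have positive measure, and some monomial of $F$ has conditional probability greater than $1/c$ among them, append it. Stop when this is no longer possible or the list has $\lceil c\ln(1/\xi)\rceil$ members. In the latter case the list is *full*. This is the only place where $F$ is used.

*Computing $\rho_i$.* If a report in step $i$ overflows, put $\rho_i=\rho_{i-1}$. Otherwise proceed as follows.

The *thresholds* are the numbers $1,1/2,\dots,1/c$. For a literal $v$, a threshold $p$, and families $Y\subseteq W\subseteq\mathcal V$, consider the set
$$\{x'\in C: W[x']=Y\}.$$
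Put $\Psi_{v,p}(W,Y)=1$ if this set has positive measure and $v$ has conditional probability at most $p$ in it. Otherwise put $\Psi_{v,p}(W,Y)=0$.

A *candidate* is a triple $(I,v,p)$ in which $I$ is a possibly empty family of disjoint monomials, none containing $v$, with at most $k-1$ literals in all. Its *body* is the monomial $\{v\}\cup\bigcup I$. The candidate is *marked* if the number
$$\hat d_{I,v,p}=\frac1s\sum_{a=1}^s\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\Psi_{v,p}\big(W_a\cup J,\;W_a[x]\cup J\big)$$
has absolute value at least $2\tau$. This number is determined by the history.

Define $\rho_i(V)$ to be the largest of $\rho_{i-1}(V)$ and the numbers
$$\min\Big\{1,\ \frac{\rho_{i-1}(I)}{Bp}\Big\} \tag{2}$$
over all marked candidates $(I,v,p)$ with body $V$. By induction, every nonzero rate is a power of two and is at least $B^{-|V|}$.

### The load stays small

Fix a step $i$, the history before it, and a vector $x\in C$ of positive measure. With $W$ drawn from $\rho_{i-1}$, put
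$$\phi_{v,p}(W)=\Psi_{v,p}(W,W[x]),\qquad d_{I,v,p}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbf E_W\,\phi_{v,p}(W\cup J).$$
Möbius inversion gives, for every family $P$,
$$\mathbf E_W\,\phi_{v,p}(W\cup P)=\sum_{I\subseteq P}d_{I,v,p}. \tag{3}$$

**Lemma 3.1.** $\displaystyle\sum_{I\subseteq\mathcal V}\rho_{i-1}(I)\,d_{I,v,p}^2\le\mathbf E_W\,\phi_{v,p}(W).$

**Proof.** The function $\phi=\phi_{v,p}$ is defined on a product probability space. It is therefore the sum of its mutually orthogonal Hoeffding components
$$\phi_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mathbf E[\phi\mid W\cap J].$$
The event $I\subseteq W$ has probability $\rho_{i-1}(I)$. When this is positive, $\phi_I=d_{I,v,p}$ on that event. Hence the sum in question is at most $\sum_I\mathbf E\phi_I^2=\mathbf E\phi^2=\mathbf E\phi$. □

Suppose $x$ satisfies the body of a candidate. Then $(W\cup J)[x]=W[x]\cup J$ for every $J\subseteq I$. So $\hat d_{I,v,p}$ is an average of $s$ independent variables in $[-2^k,2^k]$ with mean $d_{I,v,p}$. In the analysis we use the formula for $\hat d$ whether or not a report overflows.

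Call the step *accurate* if $|\hat d_{I,v,p}-d_{I,v,p}|\le\tau$ for all candidates whose bodies $x$ satisfies. There are $n^{O(1)}$ candidates. By Hoeffding's inequality we can fix $s=O(\log n)$ so that, for every $x$ and every preceding history,
$$\Pr[\text{the step is inaccurate}]\le\xi. \tag{4}$$

**Definition.** A phase is *spoiled* if its list is full and the first answer is no, or if a report overflows, or if a load exceeds $L$.

Whether a phase is spoiled can be read from the history at its end.

**Lemma 3.2.** *Let $x$ be drawn from $\mu$. Given any preceding history, a phase is spoiled with probability at most $0.04$.*

**Proof.** If $E$ is full, the answer no has probability at most $(1-1/c)^{|E|}\le\xi$.

Consider step $i$. If it is accurate, every marked candidate whose body $x$ satisfies has $|d_{I,v,p}|\ge\tau$. By (2) and Lemma 3.1, the load on $x$ then increases by at most
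$$Z(x)=\frac1{\tau^2}\sum_{v\in x}\sum_p\frac{\mathbf E_W\,\Psi_{v,p}(W,W[x])}{Bp}.$$
For each fixed $W$, split $C$ according to the value of $W[x]$. The definition of $\Psi$ gives
$$\mathbf E_x\big[\,1_{v\in x}\,\Psi_{v,p}(W,W[x])\ \big|\ x\in C\,\big]\le p .$$
There are $2n$ literals and $1+\log c$ thresholds, so
$$\mathbf E[Z\mid x\in C]\le\frac{2n(1+\log c)}{\tau^2B}\le\frac{\xi L}{k}.$$

By (4) and Markov's inequality, each of the following events has probability at most $\xi$:

- the step is inaccurate;
- $Z(x)>L/k$;
- the load of $\rho_{i-1}$ is at most $L$, but one of the $s$ reports overflows.

If none occurs in any step, induction shows that the load of $\rho_i$ is at most $iL/k$ and that no report in the $k$ steps overflows. The last report then has at most $L$ members and does not overflow either. The total probability of failure is at most $(3k+1)\xi\le0.04$. □

## 4. Rare Conjunctions Are Sampled Often

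We must control the interrogation on vectors that satisfy a given monomial, although these may be very atypical of $\mu$. The next lemma does so with no lower bound on their measure.

**Lemma 4.1.** *Let $X\subseteq A$ be sets of vectors, and fix the coins. For $x\in X$ of positive measure, let $C_t$ be its cell after $t$ moves, and put $a_t=\mu(X\mid A\cap C_t)$. Say that $a$ jumps at move $t$ if $a_{t-1}/a_t\notin[1/2,2]$. Then the vectors of $X$ with at least $j$ jumps have measure at most $\beta^{-j}$, where $\beta=3/(2\sqrt2)>1$.*

**Proof.** Assume $\mu(X)>0$, and draw $x$ from $\mu$ conditioned on $X$. Let $r_t=a_{t-1}/a_t$. Given $C_{t-1}=C$, the next cell is $C'$ with probability $\mu(X\cap C')/\mu(X\cap C)$. Hence
$$\mathbf E[r_t\mid C_{t-1}=C]=\sum_{C':\,\mu(X\cap C')>0}\frac{\mu(A\cap C')}{\mu(A\cap C)}\le1 .$$

For all $r>0$ we have $\sqrt r\le(1+r)/2$. For $r\notin[1/2,2]$ we have $\beta\sqrt r\le(1+r)/2$. Let $N$ be the number of jumps and $T$ the last move. Taking successive conditional expectations gives
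$$\mathbf E\big[\beta^{N}\sqrt{a_0/a_T}\,\big]\le1 .$$
Since $a_0\ge\mu(X)$ and $a_T\le1$, we get $\Pr[N\ge j]\le\beta^{-j}\mu(X)^{-1/2}$. Multiplying by $\mu(X)$ finishes the proof. □

**Definition.** A phase *captures* $x$ if the load of its final rate function $\rho_k$ on $x$ is at most $L$, and some monomial of $F$ satisfied by $x$ has a partition $P$ into monomials with $\rho_k(P)\ge1/Q$.

**Theorem 4.2.** *For a suitable $R=O(\Lambda)$, the following holds with probability at least $1-\gamma$ over the coins and $x$ drawn from $\mu$. If $F(x)=1$, then $x$ satisfies a member of one of the lists $E$, or some phase captures $x$.*

**Proof.** Fix a monomial $e=\{v_1,\dots,v_m\}$ of $F$ and a vector $x\supseteq e$ of positive measure. For a cell $C$ containing $x$, and $x'$ drawn from $\mu$ conditioned on $C$, put
$$q_i(C)=\Pr[v_i\in x'\mid v_1,\dots,v_{i-1}\in x'],\qquad a^{(i)}(C)=\Pr[e\subseteq x'\mid v_1,\dots,v_i\in x'].$$
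Then $q_i=a^{(i-1)}/a^{(i)}$ and $a^{(m)}=1$. The product of the $q_i(C)$ is the probability of $e$ in $C$.

Call a phase *unsteady* if one of $a^{(0)},\dots,a^{(m-1)}$ jumps during it. In a steady phase each $q_i$ changes by a factor of at most 4 in one move, and therefore by a factor of at most $K$ during the phase.

*Building a partition.* In each phase we define partitions $P_i$ of $\{v_1,\dots,v_i\}$, starting with $P_0=\emptyset$. Let $C$ be the cell at the start of step $i\le m$. Let $p_i$ be the least threshold with $p_i\ge\min\{1,4q_i(C)\}$, so that
$$p_i\le\max\{1/c,\ 8q_i(C)\}. \tag{5}$$
Choose $I_i\subseteq P_{i-1}$ to maximize $|d_{I_i,v_i,p_i}|$. Obtain $P_i$ from $P_{i-1}$ by replacing the members of $I_i$ with the single part
$$V_i=\{v_i\}\cup\bigcup I_i .$$
These choices depend only on $x$ and the history before the step.

Call the step *misleading* if
$$\phi_{v_i,p_i}(W_1\cup P_{i-1})=1\qquad\text{although}\qquad\mathbf E_W\,\phi_{v_i,p_i}(W\cup P_{i-1})<\xi .$$
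Given $x$ and the preceding history, this has probability at most $\xi$. Call a phase *unlucky* if one of its first $m$ steps is misleading or inaccurate. By (4), this has conditional probability at most $2k\xi=0.02$.

*Claim. If a phase is not spoiled, unsteady or unlucky, and its first answer is no, then it captures $x$.*

Consider step $i\le m$. Let $C'$ be the cell after the report on $W_1$. There is no overflow, so $C'=\{x'\in C:W_1[x']=W_1[x]\}$. The conditional probability tested by $\phi_{v_i,p_i}(W_1\cup P_{i-1})$ is therefore exactly $q_i(C')$. By steadiness,
$$q_i(C')\le\min\{1,4q_i(C)\}\le p_i .$$
Thus $\phi_{v_i,p_i}(W_1\cup P_{i-1})=1$. Since the step is not misleading, (3) gives $|d_{I_i,v_i,p_i}|\ge\xi/2^k=3\tau$. Since it is accurate, the candidate $(I_i,v_i,p_i)$ is marked. Consequently
$$\rho_i(V_i)\ge\min\Big\{1,\ \frac{\rho_{i-1}(I_i)}{Bp_i}\Big\}. \tag{6}$$

Let $q_i^*$ be the value of $q_i$ at the end of the phase, and put
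$$\bar q_i=\max\{q_i^*,1/c\},\qquad y_i=\frac1{8KB\bar q_i}.$$
By (5) and steadiness, $1/(Bp_i)\ge y_i$. We show by induction on $i$ that
$$\rho_i(V)\ge\prod_{v_j\in V}y_j\qquad\text{for every }V\in P_i. \tag{7}$$
Rates do not decrease within a phase, so only the new part $V_i$ needs attention.

If $\rho_i(V_i)<1$, then (7) follows from (6) and the induction hypothesis.

If $\rho_i(V_i)=1$, then $V_i$ appears in the last report of the phase. Every vector of the resulting cell satisfies $V_i$. Hence $q_j^*=1$ and $y_j\le1$ for each $v_j\in V_i$, and (7) again holds.

The first answer was no and the list was not full. So $e$ had probability at most $1/c$ in the cell after the first move, and steadiness gives $\prod_iq_i^*\le K^m/c$. It follows that $\prod_i\bar q_i\le K^m/c$, because either the two products are equal or some $\bar q_i$ equals $1/c$. By (7) and (1),
$$\frac1{\rho_k(P_m)}\le(8KB)^m\,\frac{K^m}{c}\le(8K^2)^k\,\frac{B^k}{c}\le Q .$$
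The load is at most $L$ because the phase is not spoiled. This proves the claim.

*Counting the bad phases.* Suppose that each of $R$ successive events has probability at most $0.04$, given the outcomes of the earlier ones. Then at least $R/3$ of them occur with probability at most $2^R(0.04)^{R/3}\le0.7^R$. This applies to spoiled phases by Lemma 3.2. It applies to unlucky phases for each fixed $x$ and $e$.

If at least $R/3$ phases are unsteady, then one of the $a^{(i)}$ jumps at least $R/(3k)$ times. By Lemma 4.1, the probability that $x\supseteq e$ and this happens is at most $k\beta^{-R/(3k)}$.

Choose $R=O(\Lambda)$ so that
$$(2n)^k\big(2\cdot0.7^R+k\beta^{-R/(3k)}\big)\le\gamma .$$
With probability at least $1-\gamma$, every monomial of $F$ satisfied by $x$ then has fewer than $R/3$ bad phases of each of the three kinds. If $F(x)=1$, take such a monomial and a phase of none of these kinds. Either the first answer in that phase is yes, or the claim applies. □

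## 5. Searching Short Lists

We use the following result of Buhrman, Cleve, de Wolf and Zalka [4]. For $1\le\ell\le m$ there is a multilinear polynomial of degree $d=O(\sqrt{m\ell})$ that is within $e^{-\ell}$ of the conjunction of $m$ bits at every point of $\{0,1\}^m$.

Such a polynomial is bounded by 2 on the cube. By Möbius inversion each coefficient has absolute value at most $2^{d+1}$. The absolute values of the coefficients therefore sum to at most $2(2m+2)^d$.

**Lemma 5.1.** *Let $u_1,\dots,u_k$ be positive integers with product $Q$, and let $\mathcal R$ be a $k$-ary relation on a finite alphabet. For a string $z$ of length $LQ$, put $N(z)=1$ if there are no positions $j_i\le Lu_i$ with $(z_{j_1},\dots,z_{j_k})\in\mathcal R$, and put $N(z)=0$ otherwise. Let $0<\theta<1/2$ and $\lambda=\log(Q/\theta)$. Then $N$ is everywhere within $\theta$ of a linear combination of functions that each depend on $O(L+Q\lambda^k)$ positions.*

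**Proof.** Let $N[A_1,\dots,A_k]$ be defined like $N$, but with $j_i$ ranging over $A_i$. If $A_i$ is a union of blocks, this function is the product of the functions obtained by replacing $A_i$ with each block.

Start with $A_i=\{1,\dots,Lu_i\}$ for all $i$, and treat the coordinates in turn. Before coordinate $i$ is treated, we have a linear combination of such functions in which $A_i,\dots,A_k$ are still whole. Let $w\ge1$ bound the sum of the absolute values of its coefficients, with $w=1$ initially. Put
$$\ell_i=\lceil\ln(kw/\theta)\rceil,\qquad m_i=\ell_iu_i^2 .$$

Split $A_i$ into $m_i$ blocks, some possibly empty, each of size at most $Lu_i/m_i+1$. In every term, replace the product over blocks by the polynomial above, which has degree $d_i=O(\ell_iu_i)$. This adds an error of at most $we^{-\ell_i}\le\theta/k$. Each new term has the same form as before, with
$$|A_i|\le d_i\,(Lu_i/m_i+1)=O(L+\ell_iu_i).$$

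The bound $w$ is multiplied by $2(2m_i+2)^{d_i}$. Hence $\ell_1=O(\lambda)$ and $\ell_{i+1}=O(\ell_iu_i\log(2m_i+2))$. By induction, $\log(2m_i+2)=O(\lambda)$ and $\ell_i=O(u_1\cdots u_{i-1}\lambda^i)$. After $k$ rounds the error is at most $\theta$, and every term depends only on the positions in $A_1\cup\dots\cup A_k$. □

For each phase, arrange the monomials satisfied by $x$ in decreasing order of $\rho_k$, breaking ties by a fixed rule. Truncate this sequence, or pad it with empty sets, to length $LQ$. The results are the $R$ *strings* of $x$.

**Definition.** A *$d$-region* is the set of vectors in a final cell whose strings have specified entries at $d$ or fewer specified positions.

**Theorem 5.2.** *There is $d=O(c\Lambda^{2k})$ such that, with probability at least $1/2$ over the coins, some linear combination $G$ of indicators of $d$-regions satisfies $\mathbf E_\mu|F-G|\le4\gamma$.*

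**Proof.** Let $\mathcal R$ hold of $k$ entries when their union contains a monomial of $F$. Form the function $N$ of Lemma 5.1 for each of the $R$ strings and each tuple $(u_1,\dots,u_k)$ of powers of two with product $Q$. The number of these functions is
$$H\le R(1+\log Q)^{k-1}=O(\Lambda^k).$$

Define $F'=1$ on every final cell in which the first question of some phase was answered yes. On the other cells, define $F'$ to be one minus the product of the $H$ functions. All entries of the strings are subsets of $x$, so $F'\le F$.

Suppose a phase captures $x$ with partition $P$. The load is at most $L$, so each $V\in P$ occurs in the string of that phase at a position no later than $L/\rho_k(V)$. The numbers $1/\rho_k(V)$ are powers of two with product at most $Q$. Pad them with ones to a $k$-tuple, and increase one entry until the product is $Q$. The corresponding function $N$ vanishes at $x$, so $F'(x)=1$.

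By Theorem 4.2, the expectation of $\mu(F'\ne F)$ over the coins is therefore at most $\gamma$. With probability at least $1/2$ we have $\mu(F'\ne F)\le2\gamma$.

Now replace each $N$ by its approximation from Lemma 5.1 with $\theta=\gamma/(2H)$, for which $\lambda=O(\Lambda)$. This changes $F'$ by at most $(1+\theta)^H-1\le\gamma$ at every vector. On each cell the resulting function $G$ is a linear combination of functions of
$$H\cdot O(L+Q\Lambda^k)=O(c\Lambda^{2k})$$
positions. Each of these, restricted to the cell, is a linear combination of indicators of regions. □

## 6. Robustness

**Proof of Theorem 2.1.** The learner does not know $F$, but $F$ enters the interrogation only through the lists $E$. We try all possibilities for them. The sample size $M$ is chosen below.

```
begin
  draw M labelled examples;  μ ← their empirical distribution;
  repeat ⌈log(2/δ)⌉ times
  begin
    fix fresh coins for the interrogation;
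    for every sequence of R lists of at most ⌈c ln(1/ξ)⌉ monomials,
        and every example x,
      run the interrogation of x with these lists and
      collect the d-regions of its final cell that contain x;
    by linear programming, find a combination G of the indicators
      of the collected regions that minimizes Σ |G(x) − label|;
    choose z in [0,1] so that the rule [G(x) > z] makes fewest errors
  end;
  g ← the best of these rules on the sample
end
```

*The number of regions.* A phase has one list of $O(c)$ monomials and $O(s)$ reports of $O(sL)$ monomials each. Hence the lists and answers of the whole interrogation occupy $O(c\Lambda^5)$ bits. The positions and entries that specify a region occupy $O(d\Lambda)$ more. For fixed $\mu$ and coins, there are thus at most
$$S=\exp\big(O(c\Lambda^{2k+3})\big)$$
distinct regions, whatever the value of $M$. All the conditional probabilities needed are obtained by counting examples. The running time is polynomial in $S$, $M$ and $\log(1/\delta)$.

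*The error on the sample.* Fix the sample and a $k$-DNF expression $F$. The collected regions include all $d$-regions of positive measure that arise in the interrogation for $F$. By Theorem 5.2, each repetition has probability at least $1/2$ of finding a $G$ whose mean absolute error is at most the sample error of $F$ plus $4\gamma$.

For $z$ uniform in $[0,1]$, the rule $[G(x)>z]$ errs on an example $(x,y)$ with probability at most $|G(x)-y|$. The best $z$ does at least as well. So with probability at least $1-\delta/2$,
$$\text{sample error of }g\ \le\ \text{sample error of }F+4\gamma. \tag{8}$$

*The error on new vectors.* A region can be described without reference to $\mu$, by writing out its lists, sampled families, rate functions, answers, positions and entries. This takes $(n\Lambda)^{O(1)}$ bits and determines the membership of every vector in $\{0,1\}^n$.

Thresholds of linear combinations of $S$ given functions have VC dimension at most $S+1$. By Sauer's lemma they define at most $(2^n+1)^{S+1}$ Boolean functions. Hence $g$ lies in a class $\mathcal H$, fixed before the sample is drawn, with
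$$\log|\mathcal H|\le S\,(n\Lambda)^{O(1)} .$$
Take $M$ to be a sufficiently large constant times $\gamma^{-2}\big(S(n\Lambda)^{O(1)}+\log(1/\delta)\big)$. By (1), the running time is as stated.

For (a), Hoeffding's inequality and a union bound give the following with probability at least $1-\delta/2$. At most a fraction $\eta+\gamma$ of the calls are corrupted. For every $g'\in\mathcal H$, the fraction of calls that are uncorrupted and misclassified by $g'$ is at least $(1-\eta)\Pr_D[g'\ne F]-\gamma$. Neither statement depends on what the adversary returns.

The target $F$ errs only on corrupted calls, so (8) gives
$$(1-\eta)\Pr_D[g\ne F]\le\eta+6\gamma .$$
Since $\eta<1/2$, the error of $g$ is at most $\eta/(1-\eta)+12\gamma$.

For (b), let $F$ be a best $k$-DNF expression. With probability at least $1-\delta/2$, sample error and true error differ by at most $\gamma$ throughout $\mathcal H\cup\{F\}$. By (8), the error of $g$ exceeds that of $F$ by at most $6\gamma$.

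Running the algorithm with $\gamma/12$ in place of $\gamma$ proves both parts. □

## 7. Expressions of Depth Three

Tolerance of errors also lets us learn a larger class from correct examples, by a reduction of Kearns, Schapire and Sellie [13].

**Corollary 7.1.** *A conjunction of $r$ expressions in $k$-DNF can be learned to error $\varepsilon$, under any distribution and with probability $9/10$, in time*
$$\exp\big(O(n^{k/(k+2)}\log^{2k+3}(nr))\big)\cdot\varepsilon^{-O(1)}.$$
*The same holds for a disjunction of $r$ expressions in $k$-CNF.*

**Proof.** Let the target be $F_1\wedge\dots\wedge F_r$, and let $\pi$ be the probability of a negative example.

If $\pi\ge1/2+1/(8r)$, the empty disjunction has error at most $1/2-1/(8r)$. Otherwise some $F_i$ rejects at least a fraction $1/r$ of the negative examples and accepts all the positive ones. Its error is at most $\pi(1-1/r)\le1/2-1/(8r)$.

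Theorem 2.1(b) with $\gamma=1/(16r)$ therefore achieves error at most $1/2-1/(16r)$ under every distribution. By Schapire's boosting theorem [16], such a learner can be converted to one with error $\varepsilon$, at a cost polynomial in $r$, $1/\varepsilon$ and its own running time. Negating the labels gives the second statement. □

The bound on the bottom fan-in is important here. For unrestricted polynomial-size circuits of depth three, the recent algorithm of [5] takes time $2^{n-\Omega(n)}$. We do not know whether, for $k$-DNF at the optimal error rate, the exponent $k/(k+2)$ can be replaced by a constant below 1 that is independent of $k$.
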